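\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cc}{\mathrm{coeff\,cond}}
\newcommand{\nc}{\mathrm{norm\,cond}}
\DeclareMathOperator{\range}{range}

\title{A short proof of the conditioning bounds for\\
block Kronecker $\ell$-ifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P(\lambda)=\sum_{i=0}^d A_i\lambda^i$ be a regular matrix polynomial of
degree $d$, scaled so that $\max_i\|A_i\|_2=1$. P\'erez proved two theorems on
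its simple, finite, nonzero eigenvalues. First, passing to a block Kronecker
companion form multiplies the coefficientwise condition number by at most
$c/\min\{\|A_0\|_2,\|A_d\|_2\}$, and the result is at most $c$ times the
normwise condition number for $P(\lambda)$, where $c$ depends only on $d$.
Second, any two block Kronecker companion forms of degree less than $d$ have
the same coefficientwise condition numbers up to such a factor $c$. We deduce
both theorems, with their original explicit constants and their versions for
unscaled polynomials, from one two-sided estimate. Its proof treats the
companion form as a saddle point matrix, and needs neither one-sided
factorizations nor complete formulas for the eigenvectors. An example shows
that the restriction on the degrees in the second theorem, which is tacit in
the original, is necessary.
\end{abstract}

\noindent\textbf{Key words.} matrix polynomial, $\ell$-ification, companion
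form, eigenvalue condition number, saddle point matrix

\noindent\textbf{AMS subject classifications.} 65F15, 65F35, 15A22

\section{Introduction}\label{sec:intro}

The eigenvalues of a matrix polynomial are usually computed from a larger
matrix polynomial of lower degree, and this replacement can make them more
sensitive to rounding errors. The purpose of this paper is to give a short
proof of the known bounds on that effect for block Kronecker companion forms.

We consider a matrix polynomial
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^d A_i\lambda^i,\qquad A_i\in\C^{n\times n},
\quad A_d\neq 0,\quad d\geq 1,
\end{equation}
which is always assumed to be \emph{regular}, meaning that
$\det P(\lambda)\not\equiv 0$. A finite eigenvalue $\lambda_0$ is a root of
$\det P(\lambda)$, and it is \emph{simple} if it is a simple root. Its right
and left \emph{eigenvectors} are the nonzero solutions of $P(\lambda_0)x=0$
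and $y^TP(\lambda_0)=0$. Writing $y^T$ in place of the customary $y^*$ only
conjugates $y$, and changes none of the quantities below.

Let $\lambda_0$ be simple and nonzero, and let the perturbation of $A_i$ be
measured against a weight $\omega_i\geq0$. By a theorem of Tisseur
\cite[Theorem 5]{Tisseur}, the relative condition number of $\lambda_0$ is
\begin{equation}\label{eq:cond}
\Big(\sum_{i=0}^d|\lambda_0|^i\omega_i\Big)
\frac{\|x\|_2\|y\|_2}{|\lambda_0|\,|y^TP'(\lambda_0)x|}.
\end{equation}
The weights $\omega_i=\|A_i\|_2$ give the \emph{coefficientwise} condition
number $\cc_P(\lambda_0)$, and the weights
$\omega_i=\|[A_0\ \cdots\ A_d]\|_2$ give the \emph{normwise} condition number
$\nc_P(\lambda_0)$. The same notation is used for other matrix polynomials.

Block Kronecker $\ell$-ifications were introduced by Dopico, Lawrence, P\'erez
and Van Dooren for $\ell=1$ \cite{DLPV}, and by Dopico, P\'erez and Van Dooren
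in general \cite{DPV}. The companion forms among them include the Frobenius
pencils and, up to permutations, the Fiedler pencils. Suppose that
$\max_i\|A_i\|_2=1$, and let $\cL(\lambda)$ be such a companion form. The
first main theorem of P\'erez \cite[Theorem 5.4]{Perez} states that
\begin{equation}\label{eq:intro1}
\frac{\cc_\cL(\lambda_0)}{\nc_P(\lambda_0)}\leq c
\qquad\text{and}\qquad
\frac{\cc_\cL(\lambda_0)}{\cc_P(\lambda_0)}\leq
\frac{c}{\min\{\|A_0\|_2,\|A_d\|_2\}},
\end{equation}
where $c$ depends only on $d$. The second \cite[Theorem 6.2]{Perez} states
that, if $\cR(\lambda)$ is another such form, then
\begin{equation}\label{eq:intro2}
\frac1c\leq\frac{\cc_\cR(\lambda_0)}{\cc_\cL(\lambda_0)}\leq c.
\end{equation}
For \eqref{eq:intro2}, both forms must have degree less than $d$. This is used
but not stated in \cite{Perez}. It excludes only the trivial form
$P(\lambda)$ itself, for which \eqref{eq:intro2} can fail.

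The proof in \cite{Perez} follows the method of one-sided factorizations
\cite{GHT,HMT}. Two families of block Toeplitz matrices are used to build four
factorizations. These give four eigenvector formulas and two identities for
the denominator in \eqref{eq:cond}. The formulas are then estimated separately
inside and outside the unit disc, once for \eqref{eq:intro1} and again for
\eqref{eq:intro2}. We know of no other proof in this generality. Two-sided
bounds for the Frobenius pencil and for a block tridiagonal pencil appear in
\cite{BDFM}, and a concise analysis of a different family of linearizations
appears in \cite{NNT}.

Our proof rests on the observation that most of an eigenvector of
$\cL(\lambda)$ need not be computed. Its leading part is read off from the
eigenvector of $P(\lambda)$. Its trailing part drops out of the denominator in
\eqref{eq:cond}, and enters the numerator only through its norm, which a
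singular value bound controls. This shows that $\cc_\cL(\lambda_0)$ is
comparable to
\begin{equation}\label{eq:nu}
\nu_P(\lambda_0):=\max\{1,|\lambda_0|\}^d\,
\frac{\|x\|_2\|y\|_2}{|\lambda_0|\,|y^TP'(\lambda_0)x|}
\end{equation}
whenever $\cL(\lambda)$ has degree less than $d$. Since $\nu_P(\lambda_0)$
does not involve $\cL(\lambda)$, one estimate yields both \eqref{eq:intro1}
and \eqref{eq:intro2}. We recover in this way Theorems 4.2, 5.2, 5.4, 6.1 and
6.2 of \cite{Perez}, with the same constants, the last two under the degree
restriction just mentioned.

The ingredients are classical. Splitting a null vector in this way is the
null-space method for saddle point systems \cite{BGL}, and the bound on the
trailing part is the usual bound on a Lagrange multiplier \cite{Brezzi}. The
form of the leading part is known from the eigenvector recovery results in
\cite{DLPV,DPV}. Identity \eqref{eq:derivative} below is
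\cite[Lemma 4.1(a)]{Perez}; we derive it from the stationarity argument
familiar from two-sided Rayleigh quotients \cite{Lancaster}. None of these
results is assumed: apart from Tisseur's formula, only textbook linear algebra
is used.

Section~\ref{sec:Kronecker} contains the definitions and a lemma on the
Kronecker blocks. The two-sided estimate is proved in
Section~\ref{sec:estimate}. Sections~\ref{sec:companion} and
\ref{sec:comparison} derive \eqref{eq:intro1} and \eqref{eq:intro2} from it,
and Section~\ref{sec:example} gives the example concerning the degrees.

Throughout, $I_n$ is the identity matrix of order $n$, the symbol $\otimes$
denotes the Kronecker product, and an upper bound with zero denominator is
read as $+\infty$. We use two standard facts. First, the 2-norm of a
$p\times q$ block matrix lies between the largest norm of a block and
$\sqrt{pq}$ times that norm. Second, $\lambda_0$ is a simple eigenvalue of a
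square matrix polynomial $F(\lambda)$ if and only if $\ker F(\lambda_0)$ has
dimension one and the corresponding eigenvectors satisfy
$y^TF'(\lambda_0)x\neq0$. This follows from
$(\det F)'=\operatorname{tr}(\operatorname{adj}(F)F')$, because the adjugate
of a singular matrix is a nonzero multiple of $xy^T$ if the nullity is one,
and is zero otherwise.

\section{Block Kronecker $\ell$-ifications and companion forms}
\label{sec:Kronecker}

Fix an integer $\ell\geq1$. For $k\geq0$, define
\[
K_k(\lambda):=\begin{bmatrix}
-1&\lambda^\ell&&\\ &\ddots&\ddots&\\ &&-1&\lambda^\ell
\end{bmatrix}\otimes I_n
\qquad\text{and}\qquad
V_k(\lambda):=\begin{bmatrix}
\lambda^{k\ell}\\ \vdots\\ \lambda^\ell\\ 1
\end{bmatrix}\otimes I_n,
\]
of sizes $kn\times(k+1)n$ and $(k+1)n\times n$. They satisfy
$K_k(\lambda)V_k(\lambda)=0$. In \cite{Perez} they are written
$L_k(\lambda^\ell)\otimes I_n$ and $\Lambda_k(\lambda^\ell)\otimes I_n$.

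\begin{definition}\label{def:BK}
Let $P(\lambda)$ be as in \eqref{eq:P}, and let $d=\ell(\epsilon+\eta+1)$ with
integers $\epsilon,\eta\geq0$. A \emph{block Kronecker $\ell$-ification} of
$P(\lambda)$ is a matrix polynomial
\begin{equation}\label{eq:L}
\cL(\lambda)=\sum_{i=0}^\ell\cL_i\lambda^i=
\begin{bmatrix}M(\lambda)&K_\eta(\lambda)^T\\ K_\epsilon(\lambda)&0\end{bmatrix},
\qquad M(\lambda)=\sum_{i=0}^\ell M_i\lambda^i,
\end{equation}
such that
\begin{equation}\label{eq:VMV}
V_\eta(\lambda)^TM(\lambda)V_\epsilon(\lambda)=P(\lambda).
\end{equation}
It is a \emph{block Kronecker companion form} if, up to sign, every
$n\times n$ block of every $M_i$ is $0$, $I_n$, or a coefficient of
$P(\lambda)$.
\end{definition}

When $\ell=d$, we have $\epsilon=\eta=0$ and $\cL(\lambda)=P(\lambda)$. The
following lemma collects the properties of $K_k$ and $V_k$ that we need.

\begin{lemma}\label{lem:blocks}
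Let $\lambda\in\C$ and $h=\max\{1,|\lambda|\}$. Then:
\begin{itemize}
\item[\rm(a)] $h^{k\ell}\|x\|_2\leq\|V_k(\lambda)x\|_2\leq
\sqrt{k+1}\,h^{k\ell}\|x\|_2$ for all $x\in\C^n$;
\item[\rm(b)] $h^\ell\|u\|_2\leq k\,\|K_k(\lambda)^Tu\|_2$ for all
$u\in\C^{kn}$;
\item[\rm(c)] $\ker K_k(\lambda)=\range V_k(\lambda)$ and
$\ker V_k(\lambda)^T=\range K_k(\lambda)^T$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\geq1$. The largest of the $k+1$ blocks
of $V_k(\lambda)x$ has norm $h^{k\ell}\|x\|_2$, which gives (a).

Let $N$ be the $kn\times kn$ block lower shift matrix. Deleting the last or
the first block row of $K_k(\lambda)^T$ leaves $-I+\lambda^\ell N$ or
$\lambda^\ell I-N^T$, respectively. One of these two matrices has the form
$\alpha(I-T)$ with $|\alpha|=h^\ell$, $\|T\|_2\leq1$ and $T^k=0$. Since
$(I-T)^{-1}=I+T+\cdots+T^{k-1}$ has norm at most $k$, we get
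$h^\ell\|u\|_2\leq k\|\alpha(I-T)u\|_2\leq k\|K_k(\lambda)^Tu\|_2$, which is
(b).

By (a) and (b), $V_k(\lambda)$ and $K_k(\lambda)$ have ranks $n$ and $kn$.
These add up to $(k+1)n$, so $K_k(\lambda)V_k(\lambda)=0$ implies (c).
\end{proof}

The two inverses behind part (b) are, up to scalar factors and zero columns,
the Toeplitz matrices of \cite[Definition 3.1]{Perez}. They play no further
role here, and we shall not need to distinguish $|\lambda|\leq1$ from
$|\lambda|>1$ again.

\section{A two-sided estimate for the condition number}\label{sec:estimate}

With a block Kronecker $\ell$-ification \eqref{eq:L} we associate the numbers
\begin{equation}\label{eq:Gamma}
m:=\sum_{i=0}^\ell\|M_i\|_2,\qquad
\Gamma_\cL:=(m+2)
\sqrt{(\epsilon+1)(1+\eta^2m^2)}\,\sqrt{(\eta+1)(1+\epsilon^2m^2)}.
\end{equation}
All the bounds in this paper follow from the next theorem.

\begin{theorem}\label{thm:key}
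Let $\cL(\lambda)$ as in \eqref{eq:L} be a block Kronecker $\ell$-ification of
$P(\lambda)$, and let $\lambda_0$ be a simple, finite, nonzero eigenvalue of
$P(\lambda)$. Then $\lambda_0$ is a simple eigenvalue of $\cL(\lambda)$, and
\[
\nu_P(\lambda_0)\leq\cc_\cL(\lambda_0)\leq\Gamma_\cL\,\nu_P(\lambda_0),
\]
where the lower bound requires $\ell<d$.
\end{theorem}

\begin{proof}
Let $x$ and $y$ be right and left eigenvectors of $P(\lambda)$ for
$\lambda_0$, and put $h=\max\{1,|\lambda_0|\}$. A matrix polynomial written
without an argument is evaluated at $\lambda_0$. We examine in turn the three
ingredients of formula \eqref{eq:cond} for $\cL(\lambda)$.

\emph{The eigenvectors.} By Lemma~\ref{lem:blocks}(c), the second block row
of $\cL z=0$ says that $z=\left[\begin{smallmatrix}V_\epsilon\xi\\
u\end{smallmatrix}\right]$ for some $\xi$ and $u$. The first block row is then
$K_\eta^Tu=-MV_\epsilon\xi$. By (c) again, this equation has a solution $u$
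exactly when $0=V_\eta^TMV_\epsilon\xi=P\xi$, and by (b) the solution is
unique. So $\ker\cL$ is spanned by one vector
$z=\left[\begin{smallmatrix}V_\epsilon x\\ u\end{smallmatrix}\right]$.
Moreover, (b) and $\|M\|_2\leq mh^\ell$ give
\[
h^\ell\|u\|_2\leq\eta\|K_\eta^Tu\|_2=\eta\|MV_\epsilon x\|_2
\leq\eta mh^\ell\|V_\epsilon x\|_2 .
\]
Thus $\|u\|_2\leq\eta m\|V_\epsilon x\|_2$, and (a) yields
\begin{equation}\label{eq:z}
1\leq\frac{\|z\|_2}{h^{\epsilon\ell}\|x\|_2}\leq
\sqrt{(\epsilon+1)(1+\eta^2m^2)}.
\end{equation}
Transposing \eqref{eq:L} and \eqref{eq:VMV} interchanges $\epsilon$ and $\eta$
and preserves $m$. Hence there is a left eigenvector
$w=\left[\begin{smallmatrix}V_\eta y\\ v\end{smallmatrix}\right]$ with
\begin{equation}\label{eq:w}
1\leq\frac{\|w\|_2}{h^{\eta\ell}\|y\|_2}\leq
\sqrt{(\eta+1)(1+\epsilon^2m^2)}.
\end{equation}

\emph{The derivative.} Keep $u$ and $v$ fixed. By \eqref{eq:VMV} and
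$K_k(\lambda)V_k(\lambda)=0$, we have for every $\lambda$
\[
\begin{bmatrix}V_\eta(\lambda)y\\ v\end{bmatrix}^T\cL(\lambda)
\begin{bmatrix}V_\epsilon(\lambda)x\\ u\end{bmatrix}=y^TP(\lambda)x.
\]
Differentiate at $\lambda_0$. The terms in which an outer factor is
differentiated vanish, because $\cL z=0$ and $w^T\cL=0$. What remains is
\begin{equation}\label{eq:derivative}
w^T\cL'(\lambda_0)z=y^TP'(\lambda_0)x.
\end{equation}
The right-hand side is nonzero, so $\lambda_0$ is a simple eigenvalue of
$\cL(\lambda)$.

\emph{The weights.} The off-diagonal blocks in \eqref{eq:L} contribute only to
$\cL_0$ and $\cL_\ell$, and they add to each a matrix of norm at most $1$.
Therefore $\sum_i\|\cL_i\|_2\leq m+2$. If $\ell<d$, then $\epsilon+\eta\geq1$,
so both $\cL_0$ and $\cL_\ell$ contain a block $\pm I_n$ and have norm at
least $1$. Consequently
\begin{equation}\label{eq:weights}
1\leq\frac{\sum_{i=0}^\ell|\lambda_0|^i\|\cL_i\|_2}{h^\ell}\leq m+2,
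\end{equation}
where the lower bound requires $\ell<d$.

Since $\epsilon\ell+\eta\ell+\ell=d$, identity \eqref{eq:derivative} shows
that $\cc_\cL(\lambda_0)/\nu_P(\lambda_0)$ is the product of the three
quotients in \eqref{eq:z}, \eqref{eq:w} and \eqref{eq:weights}. Multiplying
these inequalities proves the theorem.
\end{proof}

The comparison with the condition numbers of $P(\lambda)$ is now immediate.

\begin{corollary}\label{cor:general}
Under the hypotheses of Theorem~\ref{thm:key}, and for any $\ell$ dividing
$d$,
\[
\frac{\cc_\cL(\lambda_0)}{\cc_P(\lambda_0)}\leq
\frac{\Gamma_\cL}{\min\{\|A_0\|_2,\|A_d\|_2\}}
\qquad\text{and}\qquad
\frac{\cc_\cL(\lambda_0)}{\nc_P(\lambda_0)}\leq
\frac{\Gamma_\cL}{\|[A_0\ \cdots\ A_d]\|_2}.
\]
\end{corollary}

\begin{proof}
The number $\max\{1,|\lambda_0|\}^d$ is either $|\lambda_0|^0$ or
$|\lambda_0|^d$. Hence \eqref{eq:cond} is at least
$\min\{\omega_0,\omega_d\}\,\nu_P(\lambda_0)$. Now use the upper bound in
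Theorem~\ref{thm:key}.
\end{proof}

The bounds of \cite[Theorem 4.2]{Perez} are obtained by inserting in
\eqref{eq:Gamma} the inequalities
\[
m+2\leq2(\ell+1)\max\{1,\max_i\|M_i\|_2\}
\qquad\text{and}\qquad
m^2\leq(\ell+1)\sum_{i=0}^\ell\|M_i\|_2^2 .
\]

\section{The conditioning of companion forms relative to the polynomial}
\label{sec:companion}

For a companion form, $\Gamma_\cL$ can be bounded in terms of the coefficients
of $P(\lambda)$. Put
\begin{equation}\label{eq:c}
a:=\max\{1,\max_i\|A_i\|_2\},\qquad
c_\cL:=16\,d^3(\epsilon+1)^{3/2}(\eta+1)^{3/2}a^3 .
\end{equation}

\begin{lemma}\label{lem:constant}
If $\cL(\lambda)$ as in \eqref{eq:L} is a block Kronecker companion form of
$P(\lambda)$, then $\Gamma_\cL\leq c_\cL$.
\end{lemma}

\begin{proof}
Every block of $M_i$ has norm at most $a$, so
$\|M_i\|_2\leq\sqrt{(\epsilon+1)(\eta+1)}\,a\leq(d/\ell)a$. Thus $m\leq2da$.
Since $da\geq1$, we get $m+2\leq4da$ and
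$\sqrt{1+j^2m^2}\leq1+jm\leq2da(j+1)$ for $j\in\{\epsilon,\eta\}$. Substitute
these bounds in \eqref{eq:Gamma}.
\end{proof}

We arrive at the first main result, which comprises Theorems 5.2 and 5.4 of
\cite{Perez}.

\begin{theorem}\label{thm:main1}
Let $\cL(\lambda)$ be a block Kronecker companion form of $P(\lambda)$, and
let $\lambda_0$ be a simple, finite, nonzero eigenvalue of $P(\lambda)$. Then
\[
\frac{\cc_\cL(\lambda_0)}{\nc_P(\lambda_0)}\leq\frac{c_\cL}{\max_i\|A_i\|_2}
\qquad\text{and}\qquad
\frac{\cc_\cL(\lambda_0)}{\cc_P(\lambda_0)}\leq
\frac{c_\cL}{\min\{\|A_0\|_2,\|A_d\|_2\}}.
\]
In particular, if $\max_i\|A_i\|_2=1$, then \eqref{eq:intro1} holds with
$c=16d^6$. If moreover $\min\{\|A_0\|_2,\|A_d\|_2\}=1$, then both ratios are
at most $16d^6$.
\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:general} and Lemma~\ref{lem:constant} with
$\|[A_0\ \cdots\ A_d]\|_2\geq\max_i\|A_i\|_2$. Under the scaling assumption we
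have $a=1$, so $c_\cL\leq16d^6$ because $\epsilon+1\leq d$ and $\eta+1\leq d$.
\end{proof}

\begin{remark}
The normwise bound has a converse. If $\max_i\|A_i\|_2=1$, then
$\|[A_0\ \cdots\ A_d]\|_2\leq\sqrt{d+1}$, and so
$\nc_P(\lambda_0)\leq(d+1)^{3/2}\nu_P(\lambda_0)$. For a companion form with
$\ell<d$, Theorems~\ref{thm:key} and \ref{thm:main1} then give
\[
(d+1)^{-3/2}\leq\frac{\cc_\cL(\lambda_0)}{\nc_P(\lambda_0)}\leq16d^6 .
\]
\end{remark}

\section{Comparing two companion forms}\label{sec:comparison}

The second main result comprises Theorems 6.1 and 6.2 of \cite{Perez}. Here
$c_\cL$ and $c_\cR$ are given by \eqref{eq:c}, each with the parameters
$\epsilon$ and $\eta$ of its own form.

\begin{theorem}\label{thm:main2}
Let $\cL(\lambda)$ and $\cR(\lambda)$ be block Kronecker companion forms of
$P(\lambda)$, of degrees $\ell<d$ and $r<d$, and let $\lambda_0$ be a simple,
finite, nonzero eigenvalue of $P(\lambda)$. Then
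\[
\frac{1}{c_\cL}\leq\frac{\cc_\cR(\lambda_0)}{\cc_\cL(\lambda_0)}\leq c_\cR .
\]
In particular, if $\max_i\|A_i\|_2=1$, then \eqref{eq:intro2} holds with
$c=16d^6$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:key} and Lemma~\ref{lem:constant}, the quotients
$\cc_\cR(\lambda_0)/\nu_P(\lambda_0)$ and
$\cc_\cL(\lambda_0)/\nu_P(\lambda_0)$ lie in $[1,c_\cR]$ and $[1,c_\cL]$,
respectively. Divide the first by the second.
\end{proof}

\section{An example}\label{sec:example}

The statements of \cite[Theorems 6.1 and 6.2]{Perez} ask only that $\ell$ and
$r$ divide $d$. The proof given there uses an identity block in $\cL_0$ and
$\cL_\ell$, which need not exist when $\ell=d$. The following example shows
that this case must indeed be excluded.

Let $n=1$ and $P(\lambda)=\lambda^2-\delta^2$ with $0<\delta\leq1$, so that
$\max_i\|A_i\|_2=1$. For the eigenvalue $\lambda_0=\delta$, we have
$\cc_P(\delta)=1$ and $\nu_P(\delta)=1/(2\delta^2)$. Take the companion forms
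\[
\cL(\lambda)=P(\lambda)\qquad\text{and}\qquad
\cR(\lambda)=\begin{bmatrix}\lambda&-\delta^2\\ -1&\lambda\end{bmatrix},
\]
of degrees $\ell=d=2$ and $r=1$. Theorem~\ref{thm:key}, applied to
$\cR(\lambda)$, gives
\[
\frac{\cc_\cR(\delta)}{\cc_\cL(\delta)}=\frac{\cc_\cR(\delta)}{\cc_P(\delta)}
\geq\frac{1}{2\delta^2}=\frac{1}{2\min\{\|A_0\|_2,\|A_2\|_2\}},
\]
which is unbounded as $\delta\to0$. So \eqref{eq:intro2} fails for
$\ell=d>r$. The same inequality shows that the factor
$1/\min\{\|A_0\|_2,\|A_d\|_2\}$ cannot be removed from \eqref{eq:intro1}.

\section{Conclusions}

At a simple, finite, nonzero eigenvalue of $P(\lambda)$, the coefficientwise
condition number of a block Kronecker $\ell$-ification with $\ell<d$ lies
between $\nu_P(\lambda_0)$ and $\Gamma_\cL\nu_P(\lambda_0)$. The proof needs
the null spaces of the Kronecker blocks, a lower bound on their singular
values, and the product rule. Because $\nu_P(\lambda_0)$ is the same for all
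these $\ell$-ifications, the comparison with the polynomial and the comparison
between companion forms are two consequences of one inequality.

\end{document}
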